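# A sharp threshold for model choice by neutral-data comparisons, and the price of unimodal priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spitzner (2011) gave sufficient conditions for the posterior probability of the true model to tend to one when $p$ Gaussian components, each with its own unknown variance, are tested by neutral-data comparisons. This article finds the signal strength that is necessary and sufficient. For independent components with common degrees of freedom, of which $s\le p/2$ carry a signal, an explicit threshold is obtained that is exact up to powers of $\log p$ in the counts $p$ and $s$. No relation is imposed between $p$ and the degrees of freedom, and the threshold is exact to a factor $1+o(1)$ when the error degrees of freedom outgrow $\log\log p$. A vague neutral-data comparison attains it without knowledge of $s$. Under the same independent priors on the variances, no spherical unimodal prior on the standardized effects does better uniformly over the true model, whatever the prior on models. In an explicit region the threshold exceeds the information-theoretic limit, so that the posterior mode can be correct while its probability tends to zero. A non-local moment prior whose order is a multiple of $\log p$ closes the gap.

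**Keywords:** neutral-data comparisons; posterior model consistency; model choice in high dimensions; non-local priors; support recovery.

## 1 Introduction

Consider $p$ Gaussian components with unknown means and unknown, unequal variances, and the task of deciding which $s$ of the means are nonzero. A Bayesian analysis reports a model together with its posterior probability. It is therefore natural to ask that

$$\Pi=P[\text{the true model}\mid\text{the data}] \tag{1}$$

should tend to one. This demands more than that the most probable model be the true one.

Spitzner (2011, Theorem 3) established this property for *neutral-data comparisons*, in which each Bayes factor is divided by its value at imaginary data that favor neither hypothesis. For scalar components, his conditions ask for a tuning sequence $r$ that is of larger order than both $\log p$ and the logarithm of the prior scale, and of smaller order than every squared standardized signal. His argument also needs the error degrees of freedom, $m$, to dominate $r$. This leaves open how strong the signals must really be, what happens when $m$ is small, and whether another prior would do better.

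These questions are settled below for spherical unimodal priors. To preview the answer, take independent scalar components, $s\le p/2$, and the Jeffreys prior on each variance.

- When $\log p=o(m)$, the squared standardized signal needed for $\Pi\to1$ is asymptotic to $(\sqrt{2\log p}+\sqrt{2\log s})^2$. No method can identify the model with less.
- When $m$ is fixed, it is $p^{2/m}s^{2/(m+1)}$, whereas $p^{2/m}$ suffices to identify the model, both up to powers of $\log p$.

One formula covers these cases, those between them, and components of any dimension. In every case a vague neutral-data comparison reaches the best threshold available to a unimodal prior.

### 1.1 Related literature

Sufficient conditions for $\Pi\to1$ in high-dimensional regression are given by Narisetty and He (2014), Castillo, Schmidt-Hieber, and van der Vaart (2015), Yang, Wainwright, and Jordan (2016), and Rossell (2022). Rognon-Vael, Rossell, and Zwiernik (2026) pair such conditions with nearly matching necessary ones for $\ell_0$ penalties with known variance, by examining models that differ from the truth in one variable. These works allow correlated designs, which are not treated here, but they have a single error variance.

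Shang and Clayton (2011) observe that $\Pi$ may fail to converge to one even though the true model wins each pairwise comparison. Johnson and Rossell (2012) show that local priors can fail when the prior on models does not penalize size enough, and they advocate the non-local priors of Johnson and Rossell (2010). The failure found here persists under *every* prior on models.

The closest sharp results concern selectors rather than posterior probabilities. With known variance, the boundary $\sqrt{2\log(p-s)}+\sqrt{2\log s}$ is given by Butucea et al. (2018), and Gao (2019) obtains its analogue for chi-square statistics of fixed dimension. Butucea et al. (2023) give necessary and sufficient conditions for group selection. They, and Gao and Stoev (2020), show that retaining the $s$ largest statistics is optimal under a monotone likelihood ratio. That argument, with the usual Hunt–Stein reduction, supplies the benchmark in Theorem 2.*i*.

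The mechanism behind the gap is that a sum of random exponentials may be governed either by its extreme terms or by many moderate ones. This is familiar from the random energy model (Derrida, 1981; Ben Arous, Bogachev, and Molchanov, 2005). Bayes factors for $F$ statistics under moment priors appear in Johnson, Pramanik, and Shudde (2023).

### 1.2 Objectives and outline

Section 2 defines the model, the class of priors, and the threshold. Section 3 states the main theorem and derives from it a strengthened form of Spitzner's result. Section 4 compares the threshold with that of the best possible selector and shows how to remove the difference. Section 5 concludes, and all proofs are in the appendix.

## 2 The model and the threshold

### 2.1 Neutral-data comparisons

For $i=1,\dots,p$, one observes independent statistics

$$\boldsymbol Y_i\sim N(\boldsymbol\theta_i,n^{-1}\sigma_i^2\mathbf I_k)\quad\text{and}\quad m\hat\sigma_i^2/\sigma_i^2\sim\chi^2_m, \tag{2}$$

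where $k,m\ge1$. Unless stated otherwise, the components are independent and share $k$ and $m$. Put

$$\boldsymbol\xi_i=\sqrt n\,\boldsymbol\theta_i/\sigma_i,\qquad \delta_i=\|\boldsymbol\xi_i\|^2,\qquad G_i=n\|\boldsymbol Y_i\|^2/(m\hat\sigma_i^2).$$

Thus $mG_i/k$ is an $F$ statistic with non-centrality $\delta_i$. The true model is $S=\{i:\boldsymbol\theta_i\neq\mathbf 0\}$, and $s=|S|$. "Consistency" means $E\Pi\to1$.

The $\sigma_i$ have independent priors $\sigma^{-\kappa-1}\mathrm d\sigma$, with $\kappa\ge0$, and are independent of the $\boldsymbol\xi_i$ and of the model. This is Spitzner's variance prior with its scale parameter set to zero; his Theorem 3 has $\kappa=0$. Write

$$N=k+m,\qquad M=N+\kappa,\qquad b=g/(1+g).$$

Under the slab $\boldsymbol\xi_i\sim N(\mathbf 0,T_i\mathbf I_k)$, where $T_i=n\tau_i^2$, the Bayes factor against $\boldsymbol\theta_i=\mathbf 0$ at $G_i=g$ is proportional to

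$$L_i(g)=\{1-bT_i/(1+T_i)\}^{-M/2}.$$

Given a neutral value $\tilde g_i$, the neutral-data comparison takes $L_i(G_i)/L_i(\tilde g_i)$ as the posterior odds of a signal. Hence

$$\Pi=\prod_{i=1}^p\frac1{1+O_i},\qquad O_i=\begin{cases}L_i(G_i)/L_i(\tilde g_i),& i\notin S,\\ L_i(\tilde g_i)/L_i(G_i),& i\in S.\end{cases} \tag{3}$$

Normalizing constants cancel in (3), so improper slabs are allowed. The *vague* comparison has $T_i=\infty$. The *moment* comparison of integer order $j\ge0$ uses the slab $\|\boldsymbol\xi\|^{2j}$ and its Bayes factor in (3); order zero is the vague comparison.

### 2.2 Unimodal priors

**Definition 1.** *For $A\subseteq\{1,\dots,p\}$, let $\varphi_A$ be the joint prior density of the event that the model is $A$ and of $(\boldsymbol\xi_i)_{i\in A}$. The prior is* unimodal *if each $\varphi_A$ is a function of $(\|\boldsymbol\xi_i\|^2)_{i\in A}$ that is nonincreasing in each argument. The $\varphi_A$ may be improper, provided that the marginal likelihoods are finite and not all zero. They may also depend on the data through statistics that are invariant under permutation of the components.*

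The prior on models is absorbed in the $\varphi_A$ and is unrestricted. The class includes Gaussian, Cauchy, and other normal scale-mixture slabs, with separate or shared hyperparameters, and their symmetric empirical Bayes versions. It also includes (3) with Gaussian slabs and arbitrary fixed $T_i$ and $\tilde g_i$.

### 2.3 The threshold function

Let $h(t)=t-1-\log t$. For $g\ge k/m$, define

$$I(g)=\frac k2\log\frac{k}{Nb}+\frac m2\log\frac{m}{N(1-b)},$$

and set $I(g)=0$ for smaller $g$. For $x,a\ge0$, define $g_0(x)\ge k/m$ and $g_a(x)$ by

$$I(g_0(x))=x,\qquad 1+g_a(x)=\{1+g_0(x)\}e^{2a/M}.$$

For $g\ge k/m$ and $y\ge0$, put

$$D(g,y)=\max\Big\{\big(z+\sqrt{mgv-ku}\big)^2:\ z\ge0,\ 0<u\le1\le v,\ z^2+kh(u)+mh(v)\le2y\Big\}. \tag{4}$$

The two thresholds of this article are

$$\Delta_\kappa(x,y)=\max_{0\le a\le y}D\big(g_a(x),y-a\big),\qquad \Delta_\infty(x,y)=D\big(g_0(x),y\big). \tag{5}$$

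Both are nondecreasing in $x$ and $y$, and $\Delta_\kappa\ge\Delta_\infty$.

To interpret them, think of $x=\log p$ and $y=\log s$. The largest null statistic lies near $g_0(x)$, which is therefore the lowest usable neutral value. A signal of strength $D(g,y)$ falls below $g$ with probability roughly $e^{-y}$, so at strength $\Delta_\infty$ the signals just clear the nulls. But under the vague comparison, a signal observed at $g_a(x)$ still has posterior odds $e^{-a}$ of being omitted, and $e^a$ such signals keep $\Pi$ away from one. The maximum in (5) guards against this at every $a$.

## 3 Model choice in high dimensions

Limits are taken as $p\to\infty$, and $k$, $m$, $\kappa$, and $s$ may depend on $p$ in any way. Set

$$x^\pm=\log p\pm4\log\log p,\qquad y^\pm=\max\{\log s\pm4\log\log p,\ 0\}.$$

**Theorem 1.** *Assume the model (2) and the variance priors of Section 2.1, with $1\le s\le p/2$.*

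*(i) If $\delta_i\ge\Delta_\kappa(x^+,y^+)$ for all $i\in S$, the vague comparison with $\tilde g_i=g_0(x^+)$ has*

$$E[1-\Pi]=O\{(\log p)^{-3}\}.$$

*This remains true for (3) under arbitrary dependence between components. It also holds for unequal degrees of freedom $(k_i,m_i)$, with $g_0$ and $\Delta_\kappa$ computed separately for each component.*

*(ii) If $0<\delta\le\Delta_\kappa(x^-,y^-)$, then for every sequence of unimodal priors there are parameter values, with $|S|=s$ and $\delta_i=\delta$ on $S$, at which $\limsup E\Pi<1$. If $s\to\infty$, then $E\Pi\to0$ at these values.*

*(iii) If $\log\log p=o(m)$, the bounds in (i) and (ii) are both asymptotic to $\Delta_\kappa(\log p,\log s)$.*

The neutral value in (*i*) involves only $p$, $k$, and $m$. Statement (*ii*) shows that the threshold is not lowered by knowing $s$ and $\delta$, by a multiplicity prior on models, or by estimating neutral data symmetrically from the observations. This bears on the possibility of data-dependent neutral values raised in Spitzner (2011, sec. 6). The theorem rests on two finite-sample inequalities, Lemmas 5 and 6.

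The first of these also covers finite prior scales and Spitzner's own neutral values.

**Corollary 1.** *Let $\kappa=0$, and allow dependent components with unequal degrees of freedom. Take $T_i\ge1$ and neutral $F$ values $m_i\tilde g_i/k_i=1+r/\sqrt{k_i}$, with $r>0$. Suppose that $k_i+r\sqrt{k_i}\le C_0m_i$ for all $i$, and put $\Lambda=\min_i\min(r^2,r\sqrt{k_i})$. There are positive constants $c_1,C_1$, depending only on $C_0$, such that*

$$\delta_i\ge C_1r\sqrt{k_i}\ \text{ for all } i\in S\quad\Longrightarrow\quad E[1-\Pi]\le C_1\,p\,e^{-c_1\Lambda}.$$

*Under this signal condition, along a sequence indexed by $n$, $\Pi\to1$ in probability if $\log(2p)=o(\Lambda)$, and almost surely if $\log(np)=o(\Lambda)$.*

Spitzner's Theorem 3 is read here with two provisos that its proof uses. That proof linearizes the log Bayes factor at the neutral value, which presupposes $k_i+r\sqrt{k_i}=o(m_i)$. Its last display also needs the signal condition with the largest $k_i$, where the statement prints the smallest.

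His assumptions force $r/\max_i\sqrt{k_i}\to\infty$, so that $\Lambda=r\min_i\sqrt{k_i}$. Corollary 1 therefore contains his theorem in probability, and almost surely when the $\tau_i$ are bounded away from zero. It also drops his upper bound on the prior scale and the independence of the components.

## 4 Comparison with the best possible selector

A *selector* is any estimator $\hat S$ of $S$, possibly randomized. A draw from a posterior distribution is a selector that succeeds with probability $E\Pi$, so a limit on selectors applies to all priors. For $k/N\le b<1$, define

$$\delta_\kappa(b)=\frac{(m+M)\{(M+N)b-k\}}{(1-b)(m+Mb)},$$

$$2y_\kappa(b)=\frac{M\{(M+N)b-k\}}{m+Mb}+k\log\frac{m+M}{m+Mb}-m\log\frac{m+Mb}{m}. \tag{6}$$

**Theorem 2.** *Assume the setting of Theorem 1.*

*(i) If $0<\delta\le\Delta_\infty(x^-,y^-)$, then for every selector the infimum of $P[\hat S=S]$, over parameters with $|S|=s$ and $\delta_i=\delta$ on $S$, has upper limit less than one. It tends to zero if $s\to\infty$. Conversely, if $\delta_i\ge\Delta_\infty(x^+,y^+)$ on $S$, the posterior mode in Theorem 1.i equals $S$ with probability tending to one. These two bounds are asymptotically equal if $\log\log p=o(m)$.*

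*(ii) Let $x>0$, $y\ge0$, and $b=g_0(x)/\{1+g_0(x)\}$. Then $\Delta_\kappa(x,y)=\Delta_\infty(x,y)$ if and only if $y\le y_\kappa(b)$. Otherwise $\Delta_\kappa(x,y)=\delta_\kappa(b')$, where $b'\in(b,1)$ is the unique solution of*

$$y_\kappa(b')+\frac M2\log\frac{1-b}{1-b'}=y. \tag{7}$$

*(iii) In the notation of (ii),*

$$y_\kappa(b)\ge x\,\frac{2m+\kappa}{2m+16x}. \tag{8}$$

*If $\kappa+2j\ge16x^+$, the moment comparison of order $j$ with $\tilde g_i=g_0(x^+)$ has $E[1-\Pi]=O\{(\log p)^{-3}\}$ whenever $\delta_i\ge\Delta_\infty(x^+,y^+)$ on $S$.*

Suppose that $s\to\infty$ and that the common signal strength lies between $\Delta_\infty(x^+,y^+)$ and $\Delta_\kappa(x^-,y^-)$. The vague comparison then selects the true model while assigning it vanishing probability, and no unimodal prior repairs this. Statement (*iii*) offers two remedies. One keeps $\kappa=0$ and uses a non-local slab of order $j\ge8x^+$. The other keeps the flat slab and takes $\kappa\ge16x^+$, which raises each vague comparison to a power.

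The next result evaluates the thresholds in three regimes.

**Corollary 2.** *Let $\kappa=0$ and $1\le s\le p/2$, and evaluate $\Delta_0$ and $\Delta_\infty$ at $(\log p,\log s)$.*

*(i) If $\log p=o(m)$, then $\Delta_0/\Delta_\infty\to1$. Moreover,*

$$\Delta_0\sim\begin{cases}\big(\sqrt{2\log p}+\sqrt{2\log s}\big)^2&\text{if } k=o(\log p),\\[2pt] 2\sqrt{k(1+k/m)}\,\big(\sqrt{\log p}+\sqrt{\log s}\big)&\text{if }\log p=o(k).\end{cases}$$

*(ii) Suppose $k=o(m)$, $2(\log p)/m\to\alpha\in(0,\infty)$, and $2(\log s)/m\to\beta$. Put $b=1-e^{-\alpha}$. Then $\lim\Delta_0/\Delta_\infty>1$ if and only if*

$$\beta>\frac{2b}{1+b}-\log(1+b). \tag{9}$$

*In that case $\Delta_0/m\to4t/(1-t^2)$, where $t\in(0,1)$ solves $2t/(1+t)-\log(1-t^2)=\alpha+\beta$.*

*(iii) If $k$ and $m$ are fixed, then*

$$\Delta_0\asymp p^{2/m}s^{2/(k+m)}\quad\text{and}\quad\Delta_\infty\asymp p^{2/m}(1+\log s).$$

*Evaluation at $(x^\pm,y^\pm)$ changes these by at most powers of $\log p$.*

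The right side of (9) is less than both $\alpha$ and $1-\log2$. A gap is thus possible for every $\alpha>0$, and in this regime it is always present once $\log s$ exceeds about $0.154\,m$.

Statement (*i*) also settles the boundary of the criteria of Fan and Lv (2008), as used by Spitzner. With $k=1$, $m\sim n$, and $\log p=n^a$ for $0<a<1$, the critical value of $\theta_i^2/\sigma_i^2$ is $2\{1+\sqrt{\log s/\log p}\}^2n^{a-1}$.

## 5 Conclusions

For the Gaussian component model, posterior consistency under spherical unimodal priors has an explicit threshold, and the vague neutral-data comparison reaches it. Diffuseness of the slab is no obstacle. What matters is how fast the log Bayes factor rises past the neutral value, and among unimodal slabs the flat one rises fastest. When error degrees of freedom are scarce and signals are many, even that rate is too slow. A non-local slab then achieves what no choice of neutral data for a unimodal slab can.

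The unimodal lower bound assumes the independent variance priors of Section 2.1. Priors that pool the variances are subject to Theorem 2.*i*, but it is not determined here whether they suffer the gap. Non-Gaussian errors and correlated regression designs also remain open.

## Appendix

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. For a single component, $G=U/V$, where $U\sim\chi^2_k(\delta)$ and $V\sim\chi^2_m$ are independent; its law is denoted $P_\delta$. Put $\ell=\log(1+g)$ and $d=d(g)=mg-k$. Differentiation gives, for $g\ge k/m$,

$$\frac{\partial I}{\partial\ell}=\frac d{2g}\le\frac m2,\qquad I(g)=\int_0^{d}\frac{mt\,\mathrm dt}{2(k+t)(N+t)}. \tag{10}$$

Define also

$$J(g,\delta)=\frac12\max_{0\le t<1/g}\Big\{k\log(1+t)+m\log(1-tg)+\frac{\delta t}{1+t}\Big\}. \tag{11}$$

This function is continuous, nonincreasing in $g$, and nondecreasing and convex in $\delta$.

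**Lemma 1.** *(i) For a unimodal prior with the $\varphi_A$ held fixed, the posterior probability of $A$ is proportional to a function $L_A$ of $(G_i)_{i\in A}$. For $i\in A$, $L_A$ is nondecreasing in $G_i$, and $L_A/(1+G_i)^{M/2}$ is nonincreasing in $G_i$.*

*(ii) The Bayes factor $L$ of the moment slab of order $j$ is such that $L(g)/(1+g)^{M/2+j}$ is nondecreasing.*

*Proof.* (LEMMA 1) Write $(a)_r$ for the rising factorial. Average the likelihood of one component over the direction of $\boldsymbol\xi$, expand in powers of $\delta=\|\boldsymbol\xi\|^2$, and integrate over $\sigma$. The ratio to the null marginal likelihood is

$$e^{-\delta/2}\sum_{r\ge0}\frac{(M/2)_r}{(k/2)_r\,r!}\Big(\frac{\delta b}2\Big)^r. \tag{12}$$

For any $\varphi\ge0$,

$$\int e^{-\delta/2}(\delta/2)^r\varphi(\delta)\,\mathrm d\boldsymbol\xi=(2\pi)^{k/2}(k/2)_r\,E\varphi(\chi^2_{k+2r}).$$

It follows that $L_A$ is a power series with nonnegative coefficients in the $b_i=G_i/(1+G_i)$, and that

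$$L_A=(2\pi)^{k|A|/2}\prod_{i\in A}(1+G_i)^{M/2}\cdot E\varphi_A\big((\chi^2_{k+2R_i})_{i\in A}\big).$$

Here the $R_i$ are independent negative binomial variables, with $P[R_i=r]=(1-b_i)^{M/2}(M/2)_rb_i^r/r!$. Each $R_i$ is stochastically increasing in $G_i$, which proves (*i*).

For $\varphi(\delta)=\delta^j$, one has $E\varphi(\chi^2_{k+2r})=2^j(k/2+r)_j$. The identity $(M/2)_r(M/2+r)_j=(M/2)_j(M/2+j)_r$ then gives

$$L(g)\propto(1+g)^{M/2+j}\,E\big[(k/2+R)_j/(M/2+R)_j\big],$$

where $R$ is negative binomial with shape $M/2+j$. The ratio inside the expectation is nondecreasing in $R$, which proves (*ii*). □

**Lemma 2.** *For $g\ge k/m$ and $y,\delta\ge0$, one has $J(g,\delta)\le y$ if and only if $\delta\le D(g,y)$. Also, $\delta\ge D(g,y)$ implies $J(g,\delta)\ge y$, and $D(g,\cdot)$ is concave.*

*Proof.* (LEMMA 2) Put $u=1/(1+t)$, $v=1/(1-tg)$, and $z=(1-u)\sqrt\delta$. The expression in braces in (11) is strictly concave in $t$, with derivative $ku+\delta u^2-mgv$. At its maximizer, direct substitution gives

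$$ku+\delta u^2\le mgv,\qquad 2J(g,\delta)=z^2+kh(u)+mh(v), \tag{13}$$

with equality in the first relation if $t>0$. If $J\le y$, this triple is feasible in (4), and $\sqrt\delta=z+u\sqrt\delta\le z+\sqrt{mgv-ku}$. Thus $\delta\le D(g,y)$.

Conversely, let $(z,u,v)$ attain (4), and let $\delta=D(g,y)$. For every $0\le t<1/g$,

$$k\log(1+t)\le kh(u)+tku,\qquad m\log(1-tg)\le mh(v)-tmgv,$$

$$\delta t/(1+t)\le z^2+t(\sqrt\delta-z)^2.$$

On adding, the terms linear in $t$ cancel, so $J(g,\delta)\le y$. Monotonicity in $\delta$ completes the equivalence. The other two claims follow from the continuity and convexity of $J(g,\cdot)$. □

**Lemma 3.** *(i) For $g\ge k/m$, $P_0[G\ge g]\le e^{-I(g)}$, and for $g>0$, $P_\delta[G\le g]\le e^{-J(g,\delta)}$. Hence $I(G)$ under $P_0$, and $J(G,\delta)$ under $P_\delta$, are stochastically no larger than a standard exponential variable.*

*(ii) For $g\ge k/m$,*

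$$P_0[G\ge g]\ge\frac{c\,e^{-I(g)}}{\{1+I(g)\}^3},\qquad P_\delta[G\le g]\ge\frac{c\,e^{-J(g,\delta)}}{\{1+J(g,\delta)\}^3}.$$

*Proof.* (LEMMA 3) The inequalities in (*i*) are Chernoff bounds for $U-gV$. The stochastic comparisons follow because $I$ and $J(\cdot,\delta)$ are continuous and monotone.

For (*ii*), first let $W=\chi^2_\nu/\nu$ and $\zeta=\operatorname{sign}(W-1)\sqrt{\nu h(W)}$. By Stirling's formula, $\log W$ has density at least $c\sqrt\nu e^{-\zeta^2/2}$. The inequalities $h(W)\ge(W-1)^2/\{2\max(W,1)\}$ and $W\le2+2h(W)$ give $\partial\zeta/\partial\log W\le\sqrt{\nu(1+\zeta^2)}$. So $\zeta$ has density at least $ce^{-\zeta^2/2}/\sqrt{1+\zeta^2}$. Integrating over an interval of length $1/(1+|\zeta|)$ shows that, with $a=\nu h(w)/2$,

$$P[W\ge w]\ge\frac{ce^{-a}}{1+a}\quad(w\ge1),\qquad P[W\le w]\ge\frac{ce^{-a}}{1+a}\quad(w\le1). \tag{14}$$

Under $P_0$, the event $\{U\ge Nb,\ V\le N(1-b)\}$ implies $G\ge g$. The two exponents supplied by (14) sum to $I(g)$, which gives the first bound.

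For the second bound, if $\delta\le1$, the Poisson mixture representation of $U$ and (14) give $P_\delta[G\le g]\ge e^{-1/2}P_0[G\le k/m]\ge c$.

If $\delta>1$, take $(z,u,v)$ as in (13). Then $u\sqrt\delta\ge1/2$. This is clear when $u\ge1/2$, and otherwise $\delta u^2=mgv-ku\ge k(1-u)\ge1/2$. Now $U$ is stochastically smaller than $U'=(\sqrt\delta-Z)^2+\chi^2_k$, with $Z$ an independent standard normal variable. On the event

$$\{z\le Z\le z+1,\quad \chi^2_k\le ku,\quad V\ge mv\},$$

one has $U'\le\delta u^2+ku\le gV$. Each of these three independent events has probability at least $ce^{-a}/(1+a)$, where the three exponents $a$ sum to $J(g,\delta)$ by (13). □

**Lemma 4.** *Let $0\le\kappa\le\infty$, $x>0$, and $y,\eta\ge0$, and put $\epsilon=\eta/\min(x,m)$. Then*

$$\Delta_\kappa(x+\eta,y+\eta)\le\Delta_\kappa(x,y)\exp\{C(\sqrt\epsilon+\epsilon)\}.$$

*Proof.* (LEMMA 4) Put $\omega=\min(x,m)$, and let $g\ge g_0(x)$. The integral in (10) is at most $d^2/(2Ng)$, so $d^2\ge2xNg$. Consequently

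$$d\ge2x,\qquad 5d^2\ge\omega mg(1+g). \tag{15}$$

For the second inequality, use $m(1+g)\le2N$ if $mg\le2k$. Otherwise combine $4d^2\ge m^2g^2$ with $d^2\ge2xmg$.

Consider first a change in $y$. Any triple that is feasible for $D(g,\eta)$ has $z^2\le2\eta$, $k(1-u)\le2\sqrt{k\eta}$, and $m(v-1)\le2\sqrt{m\eta}+4\eta$. By (15) and $k\le mg$, it follows that $z^2\le\epsilon d$ and

$$mgv-ku\le d+2\sqrt{k\eta}+2g\sqrt{m\eta}+4g\eta\le d\{1+C(\sqrt\epsilon+\epsilon)\}.$$

Thus $D(g,\eta)-d\le C(\sqrt\epsilon+\epsilon)d$. Since $D(g,\cdot)$ is concave and nondecreasing, with $D(g,0)=d$, every $y'\ge0$ has

$$D(g,y'+\eta)\le D(g,y')\{1+C(\sqrt\epsilon+\epsilon)\}. \tag{16}$$

Consider next a change in $g$. For $g'\ge g$ and $u\le1\le v$, one has $(mg'v-ku)/(mgv-ku)\le d(g')/d(g)$. Hence

$$D(g',y')\le D(g,y')\,d(g')/d(g). \tag{17}$$

Now fix $a\in[0,y+\eta]$, taking $a=0$ if $\kappa=\infty$. Put $a'=\min(a,y)$, $g=g_{a'}(x)$, and $g'=g_a(x+\eta)$. Because $\partial I/\partial\ell\le M/2$, the increment of $\ell$ from $g$ to $g'$ is at most its increment from $g_0(x)$ to $g_0(x+2\eta)$. Moreover, $\log d$ is increasing and concave in $\ell$, and $\partial\log d/\partial I=2mg(1+g)/d^2\le10/\omega$ by (15). Therefore

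$$\frac{d(g')}{d(g)}\le\frac{d(g_0(x+2\eta))}{d(g_0(x))}\le e^{20\epsilon}.$$

By (16) and (17), $D(g',y+\eta-a)\le D(g,y-a')\exp\{C(\sqrt\epsilon+\epsilon)\}$. Maximize over $a$. □

**Lemma 5.** *Allow dependent components with unequal degrees of freedom, and use Gaussian slabs in (3). Let $\tilde g_i=g_0(x_i)$, with $x_i\ge0$. For $i\in S$, suppose that $\delta_i\ge\Delta_\kappa(x_i,y_i)$, with $y_i\ge0$; for $i\notin S$, put $y_i=0$. Define*

$$\psi(x)=(1+x)e^{-x},\qquad \rho_i=\frac{T_i}{T_i+(1+\tilde g_i)e^{2y_i/M_i}},$$

*with $\rho_i=1$ if $T_i=\infty$. Then*

$$E[1-\Pi]\le\sum_{i\notin S}\psi(\rho_ix_i)+\sum_{i\in S}\psi(\rho_iy_i).$$

*The same holds for the moment comparison of order $j$, with $\rho_i=1$ and with $\Delta_{\kappa+2j}$ in place of $\Delta_\kappa$.*

*Proof.* (LEMMA 5) By (3), $1-\Pi\le\sum_i\min(1,O_i)$. It is therefore enough to treat one component, whose index is dropped. The function $L$ is increasing, and

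$$\frac{\partial\log L}{\partial\ell}=\frac M2\cdot\frac T{T+1+g}\ge\frac{\rho M}2\qquad\text{for } g\le g_y(x). \tag{18}$$

For a null component, (10) and (18) give $\log O\le\rho\{I(G)-x\}$ when $G\le\tilde g$. Hence, in all cases, $\min(1,O)\le\min(1,e^{I(G)-\rho x})$. By Lemma 3.*i*, the expectation is at most

$$\int_0^\infty\min(1,e^{t-\rho x})e^{-t}\,\mathrm dt=\psi(\rho x).$$

For a signal, Lemma 2 gives $J(g_a(x),\delta)\ge y-a$ for $0\le a\le y$. There are three cases.

- If $G<\tilde g$, then $J(G,\delta)\ge y$.
- If $G=g_a(x)$ with $0\le a\le y$, then $\log O\le-\rho a\le\rho\{J(G,\delta)-y\}$.
- If $G>g_y(x)$, then $\log O\le-\rho y$.

In each case $\min(1,O)\le\min(1,e^{J(G,\delta)-\rho y})$, whose expectation is at most $\psi(\rho y)$.

For the moment slab, Lemma 1.*ii* supplies the lower bound in (18), with $M+2j$ in place of $M$ and with $\rho=1$. □

**Lemma 6.** *Let the components be independent with common $k$ and $m$, and let $1\le s<p$ and $x,y\ge0$. With $c$ from Lemma 3, put*

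$$\mu_0=\frac{c(p-s)e^{-x}}{(1+x)^3},\qquad\mu_1=\frac{c\,s\,e^{-y}}{(1+y)^3},\qquad f(\mu)=\frac{1-e^{-\mu}}\mu.$$

*Infima below are over parameters with $|S|=s$ and $\delta_i=\delta>0$ on $S$.*

*(i) If $\delta\le\Delta_\kappa(x,y)$, every unimodal prior has $\inf E\Pi\le f(\mu_0)+f(\mu_1)$.*

*(ii) If $\delta\le\Delta_\infty(x,y)$, every selector has $\inf P[\hat S=S]\le f(\mu_0)+f(\mu_1)$.*

*Proof.* (LEMMA 6) For (*i*), take all $\sigma_i=1$ and a common signal vector. Generate $s$ signal observations and $p-s$ null observations, and assign them to the $p$ positions by an independent uniform permutation. It suffices to bound $E\Pi$ in this experiment, which averages over $S$.

By Lemma 2 there is an $a\in[0,y]$ with $J(g_a(x),\delta)\le y-a$. Call a null observation *high* if its statistic is at least $g_0(x)$, and call a signal observation *low* if its statistic is at most $g_a(x)$. Their numbers, $X_0$ and $X_1$, are binomial. Lemma 3.*ii* gives

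$$EX_0\ge\mu_0,\qquad e^{-a}EX_1\ge\mu_1. \tag{19}$$

Condition on the observations, but not on the permutation. This fixes the $\varphi_A$, even if they depend on the data. Select a low signal, and condition further on the positions of all observations except this one and the high nulls. The position $i$ of the selected signal is then uniform on a fixed set $B$ of $X_0+1$ positions, and $S^-=S\setminus\{i\}$ is fixed.

For $l\in B$, let $\lambda_l$ be the value of $L_{S^-\cup\{l\}}$ at the observed statistics on $S^-$ and at the value $g_0(x)$ in position $l$. These numbers are fixed under the conditioning. By Lemma 1.*i*,

$$L_S\le e^a\lambda_i,\qquad L_{S^-\cup\{l\}}\ge\lambda_l\quad\text{for } l\in B\setminus\{i\}.$$

The probability that $\lambda_i$ is strictly the largest of the $\lambda_l$ is at most $1/(X_0+1)$. Outside that event, some model obtained by exchanging $i$ for a null has posterior probability at least $e^{-a}\Pi$.

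Let $X'$ count the low signals that admit such an exchange. Different signals yield different models. So, by convexity of $t\mapsto1/(1+e^{-a}t)$ on $[0,X_1]$,

$$\Pi\le\frac1{1+e^{-a}X'}\le\frac1{1+e^{-a}X_1}+\frac{X_1-X'}{X_1},$$

with $0/0=0$. Taking expectations gives

$$E\Pi\le E(1+e^{-a}X_1)^{-1}+E(1+X_0)^{-1}.$$

For a binomial variable $X$ with mean $\mu$, and $0<\epsilon\le1$,

$$E(1+\epsilon X)^{-1}=\int_0^1Et^{\epsilon X}\mathrm dt\le\int_0^1e^{-\mu(1-t^\epsilon)}\mathrm dt\le\int_0^1e^{-\mu\epsilon(1-t)}\mathrm dt=f(\epsilon\mu).$$

Since $f$ is decreasing, (19) proves (*i*).

For (*ii*), take $S$ uniform among sets of size $s$. Independently, take each signal $\boldsymbol\xi_i$ uniform on the sphere of radius $\sqrt\delta$, and each $\log\sigma_i^2$ uniform on $[-H,H]$. The data of a component are equivalent to $G_i$, the direction of $\boldsymbol Y_i$, and $\log\sigma_i^2+\log V_i$. The direction is uniform and independent of the other two quantities and of $S$.

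Replacing each $\log\sigma_i^2+\log V_i$ by $\log\sigma_i^2$ changes the joint law with $S$ by at most $pE|\log V_1|/(2H)$ in total variation. This vanishes as $H\to\infty$. After the replacement, only the $G_i$ carry information about $S$.

The likelihood ratio of $G_i$ is the non-central $F$ density ratio, namely (12) with $\kappa=0$, and it is increasing. The Bayes selector therefore retains the $s$ largest statistics. With $a=0$ in (19), it fails almost surely when both $X_0$ and $X_1$ are positive. Its probability of success is thus at most $e^{-\mu_0}+e^{-\mu_1}\le f(\mu_0)+f(\mu_1)$. □

*Proof.* (THEOREM 1) For (*i*), Lemma 5 gives

$$E[1-\Pi]\le p\psi(x^+)+s\psi(y^+)=\frac{2+x^++y^+}{(\log p)^4}.$$

For (*ii*), apply Lemma 6.*i* at $(x^-,y^-)$. Since $p-s\ge p/2$, one has $\mu_0\ge c\log p$ and $\mu_1\ge c\min(s,\log p)$. The decreasing function $f$ is less than one on $(0,\infty)$ and tends to zero at infinity. Both conclusions follow.

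For (*iii*), apply Lemma 4 at $(x^-,y^-)$, with $\eta=8\log\log p$, and use the monotonicity of $\Delta_\kappa$. □

*Proof.* (COROLLARY 1) Fix a component. Then $d(\tilde g)=r\sqrt k$ and $\tilde g\le C_0$. By (10), $x=I(\tilde g)$ satisfies

$$\frac{\Lambda}{8(1+C_0)}\le\frac{d^2}{4(1+C_0)(k+d)}\le x\le\frac d2\le\frac{C_0m}2.$$

Take $y=x$ for signals in Lemma 5. Then $\rho\ge1/\{1+(1+C_0)e^{C_0}\}$ for every component. Lemma 4, with $\eta=x$, gives

$$\Delta_0(x,x)\le\Delta_0(2x,x)\le C_1\Delta_0(x,0)=C_1r\sqrt k.$$

The stated bound follows from Lemma 5 and $\psi(t)\le2e^{-t/2}$. It is summable in $n$ when $\log(np)=o(\Lambda)$, which gives almost sure convergence. □

*Proof.* (THEOREM 2) The first claim of (*i*) follows from Lemma 6.*ii*, as in the proof of Theorem 1.*ii*. The posterior mode is $\{i:G_i>g_0(x^+)\}$. By Lemmas 2 and 3.*i*, it errs with probability at most $pe^{-x^+}+se^{-y^+}\to0$. Lemma 4 gives the last claim.

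For (*ii*), put

$$K(\delta)=\min_{a\ge0}\{J(g_a(x),\delta)+a\}.$$

By Lemma 2, $K(\delta)\le y$ if and only if $\delta\le\Delta_\kappa(x,y)$. Up to a constant, the function being minimized is $J(g,\delta)+(M/2)\log(1+g)$, over $g\ge g_0(x)$. If $t$ is the unique maximizer in (11), the derivative in $g$ is

$$\frac M{2(1+g)}-\frac{mt}{2(1-tg)}.$$

Write $b'=g/(1+g)$. This derivative has the sign of $t^*-t$, where $t^*=M(1-b')/(m+Mb')$. At $t^*$,

$$u=\frac{m+Mb'}{m+M},\qquad v=\frac{m+Mb'}m,\qquad ku+\delta u^2-mgv=u^2\{\delta-\delta_\kappa(b')\}.$$

By concavity in (11), $t^*-t$ therefore has the sign of $\delta_\kappa(b')-\delta$. When $\delta=\delta_\kappa(b')$, substitution in (11) gives $J(g,\delta)=y_\kappa(b')$.

The function $\delta_\kappa$ increases strictly to infinity on $[k/N,1)$. There are thus two cases.

- If $\delta\le\delta_\kappa(b)$, the minimum occurs at $a=0$, and $K(\delta)=J(g_0(x),\delta)$.
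- If $\delta=\delta_\kappa(b')$ with $b'>b$, then $K(\delta)$ equals the left side of (7) and is strictly less than $J(g_0(x),\delta)$.

The left side of (7) increases strictly from $y_\kappa(b)$ to infinity, because

$$2y_\kappa'(b')=NM^2(1-b')/(m+Mb')^2>0.$$

If $y\le y_\kappa(b)$, both thresholds are therefore at most $\delta_\kappa(b)$, and they coincide. If $y>y_\kappa(b)$, then $\Delta_\kappa$ is given by (7). In that case $J(g_0(x),\Delta_\kappa)>y$, so $\Delta_\kappa>\Delta_\infty$ by Lemma 2.

For (*iii*), apply $-\log u\ge1-u$ and $\log v\le(v-1/v)/2$ to the two logarithms in (6). With $\gamma=b-k/N>0$, this gives

$$2y_\kappa(b)\ge\frac{M^2}{m+Mb}\Big\{b\Big(1-\frac b2\Big)-\frac{k(1-b)^2}{m+M}\Big\}\ge\frac M{1+\gamma}\Big\{b^2\Big(\frac32-b\Big)+\gamma(1-b)^2\Big\}.$$

The second step uses $k/(m+M)\le b-\gamma$ and $m/M+b\le1+\gamma$.

If $k\ge m$, then $b\ge1/2$ and $\gamma\le1/2$. Hence $y_\kappa(b)\ge M/12\ge(2m+\kappa)/12$, which implies (8).

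Suppose $k<m$. For fixed $\gamma$, the last expression in braces increases in $b$ on $[\gamma,1]$, so it is at least $\gamma(1-\gamma/2)$. Put $\zeta=N\gamma/m$, so that $\zeta/2\le\gamma\le\zeta<1$. The definition of $I$ gives $2x\le-m\log(1-\zeta)\le m\zeta/(1-\zeta)$, and hence $\zeta\ge2x/(m+2x)$. Therefore

$$2y_\kappa(b)\ge\frac{M\gamma}{1+3\gamma}\ge\Big(m+\frac\kappa2\Big)\frac{\zeta}{1+3\zeta}\ge\Big(m+\frac\kappa2\Big)\frac{2x}{m+8x},$$

which is (8).

Finally, let $\kappa+2j\ge16x^+$. Since $y^+\le x^+$, (8) and statement (*ii*) give $\Delta_{\kappa+2j}(x^+,y^+)=\Delta_\infty(x^+,y^+)$. Apply the last part of Lemma 5. □

*Proof.* (COROLLARY 2) Write $x=\log p$ and $y=\log s\le x$.

For (*i*), put $y'=\min\{y,y_0(b)\}$. By (8), $y-y'\le8x^2/m=o\{\min(x,m)\}$. Lemma 4 and Theorem 2.*ii* then give

$$\Delta_0(x,y)\sim\Delta_0(x,y')=\Delta_\infty(x,y')\sim\Delta_\infty(x,y).$$

To evaluate $\Delta_\infty$, note that in (4), $mgv-ku=d+mg(v-1)+k(1-u)$, and $v\to1$ uniformly over the feasible set.

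If $k=o(x)$, then (10) gives $d\sim2x$, so $mgv-ku\sim2x$ uniformly. The maximum is asymptotically attained at $z=\sqrt{2y}$.

If $x=o(k)$, then (10) gives $d\sim2\sqrt{xkN/m}$. Hence $mg\sim k$ and $z^2=o(d)$, and $u\to1$ uniformly. Since $h(t)\sim(t-1)^2/2$ near one, the Cauchy–Schwarz inequality shows that the maximum of $mg(v-1)+k(1-u)$ is $\{2+o(1)\}\sqrt{ykN/m}$. The two formulas follow.

For (*ii*), the ratios $\Delta_0/m$ and $\Delta_\infty/m$ depend only on $(k/m,x/m,y/m)$. They extend continuously to $k/m=0$ when $x/m>0$, because $0<ku\le k$ in (4), the value $u=1$ has no cost, and $2I(g)/m\to\log(1+g)$. The proofs of Lemma 2 and Theorem 2.*ii* remain valid at $k=0$. There,

$$\frac{2y_0(b)}m=\frac{2b}{1+b}-\log(1+b),\qquad\frac{\delta_0(b)}m=\frac{4b}{1-b^2}.$$

Substitution in Theorem 2.*ii* gives the claims.

For (*iii*), $I(g)=(m/2)\log g+O(1)$, so $g_0(x)\asymp e^{2x/m}$. In (4), feasibility forces $z^2\le2y$ and $v\le2+4y/m$, while $(z,u,v)=(0,1,1+2y/m)$ is feasible. Thus $D(g,y)\asymp g(1+y)$, uniformly for $g\ge2k/m$ and $y\ge0$. It follows that

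$$\Delta_\infty(x,y)\asymp e^{2x/m}(1+y),\qquad \Delta_0(x,y)\asymp e^{2x/m}\max_{0\le a\le y}e^{2a/N}(1+y-a)\asymp e^{2x/m+2y/N}.$$

These relations hold uniformly for large $x$ and $y\ge0$, so they apply also at $(x^\pm,y^\pm)$. □
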